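# Dominant Poles and the $\mathcal L_\infty$ Norm of a Random Dissipative Hamiltonian System: A Transition at Damping Rank Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imaginary parts of dominant poles serve as starting points for locally convergent methods for the $\mathcal L_\infty$ norm. We ask how many dominant poles are needed to reach the global maximizer for a dissipative Hamiltonian system of order $n$ whose damping has a fixed rank $r$. The undamped frequencies are arbitrary, provided their gaps are bounded above and below. The damping factor and the input and output matrices are complex Gaussian. As $n\to\infty$, one pole suffices with probability tending to one if and only if $r\le3$. For $r\ge5$ the number needed is of order $n^{1-4/r}$, with a Weibull limit law, because ill-conditioned poles that lie away from the peak occupy the top of the ranking. We also show that, in this model, dividing the dominance metric by the eigenvalue condition number makes one pole sufficient for every fixed $r$.

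**Key words.** dominant pole, $\mathcal L_\infty$ norm, dissipative Hamiltonian system, eigenvalue condition number, extreme values

**AMS subject classifications.** 65F15, 93C05, 60B20, 60G70

## 1. Introduction

A linear dissipative Hamiltonian (DH) system in energy coordinates has the form
$$x'(t)=(J-R)x(t)+Bu(t),\qquad y(t)=Cx(t),\tag{1.1}$$
where $J,R\in\mathbb C^{n\times n}$ satisfy $J^*=-J$ and $R=R^*\succeq0$, while $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{p\times n}$. With $A=J-R$, its transfer function and $\mathcal L_\infty$ norm are
$$H(s)=C(sI-A)^{-1}B,\qquad \|H\|_{\mathcal L_\infty}=\sup_{\omega\in\mathbb R}\|H(\mathrm i\omega)\|.$$

Suppose the poles, that is, the eigenvalues of $A$, are simple and lie in the open left half-plane. For a pole $\lambda$ with *unit* right and left eigenvectors $v_\lambda,w_\lambda$, put
$$\gamma_\lambda=-\Re\lambda,\qquad \chi_\lambda=|w_\lambda^*v_\lambda|^{-1},\qquad \xi_\lambda=\|Cv_\lambda\|\,\|w_\lambda^*B\|.$$
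Thus $\chi_\lambda$ is the condition number of $\lambda$, and the residue of $H$ at $\lambda$ has norm $\chi_\lambda\xi_\lambda$.

**Definition 1.1.** The *dominance metric* and the *normalized metric* of a pole are
$$d(\lambda)=\frac{\chi_\lambda\xi_\lambda}{\gamma_\lambda},\qquad \widetilde d(\lambda)=\frac{\xi_\lambda}{\gamma_\lambda}.$$
Order the poles by decreasing $d$, breaking ties arbitrarily. We denote by $K_n$ the least $k$ such that one of the first $k$ poles has its imaginary part within distance $1$ of a global maximizer of $\|H(\mathrm i\omega)\|$. If there is no such $k$, then $K_n=\infty$.

The ordering by $d$ is the usual ordering of dominant poles [12].

### 1.1. Motivation

The reciprocal of $\|H\|_{\mathcal L_\infty}$ is a stability radius of the DH system [11]. Large-scale methods for it, such as [1, 2], converge only locally. Mengi [12] proposes to start them at the imaginary parts of dominant poles, and tests this on 3000 random DH systems of order 500 with damping of rank between 10 and 50. Starting points selected from the 40 most dominant poles give the correct answer in 99.43% of the runs.

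That experiment does not tell us whether 40 poles are too many, or whether they remain enough as the order grows. Since each additional pole costs further large factorizations, we ask how $K_n$ behaves as $n\to\infty$.

### 1.2. Literature and Our Approach

The algorithms in [12, 14] compute dominant poles, but their analysis does not relate these poles to the global maximizer. No such relation holds for all systems: Bamieh [4] shows that arbitrary frequency responses can be approximated with prescribed pole locations. We are not aware of earlier results on $K_n$ for a random model.

Two kinds of poles have a large dominance metric, and their frequencies of occurrence can be guessed as follows.

- A mode whose coupling to the $r$ damping channels has size $\varepsilon$ occurs with probability about $\varepsilon^{2r}$. It produces a peak of height $t=\varepsilon^{-2}$, so the tail is $t^{-r}$.
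- A matrix within distance $\varepsilon$ of a double eigenvalue occurs with probability about $\varepsilon^2$. It has two residues of size $t=\varepsilon^{-1/2}$, which nearly cancel. The tail is $t^{-4}$.

Both exponents are familiar for a *typical* eigenvalue of an invariant ensemble. Fyodorov and Sommers [8] found the distribution of $\gamma_\lambda$ for finite-rank damping of a Gaussian Hermitian matrix. Fyodorov and Osman [7] found the distribution of $\chi_\lambda$, with tail exponent 4, for rank-one damping. The same tail appears in other ensembles [5, 6].

Our question requires the extreme values of both populations in one system, a law of large numbers for the second, and control of $H$ on the whole imaginary axis. We obtain these without any invariance of $J$. The first population is treated by a Schur complement. The second is treated by the Kac–Rice method [3], applied to an $r\times r$ matrix function whose value and derivative determine $\chi_\lambda$ exactly.

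Normalizing eigenvectors to unit length is not a new idea. The factors of $\xi_\lambda$ are essentially the modal measures of Hamdan and Nayfeh [10], and this scaling has been used as a selection heuristic in dominant pole algorithms [13]. What we add is a guarantee for it.

### 1.3. Contributions and Outline

Our results hold under Assumption 2.1: the gaps of the spectrum of $J$ are bounded above and below, $R=GG^*$ has fixed rank $r$, and $G,B,C$ are complex Gaussian. We prove the following as $n\to\infty$.

1. The norm $\|H\|_{\mathcal L_\infty}$ is of order $n^{1/r}$ and has a Fréchet limit law. With probability tending to one, the pole maximizing $\widetilde d$ locates the global maximizer (Theorem 3.3).
2. If $r\le3$, then $\mathbb P(K_n=1)\to1$. If $r=4$, then $K_n$ is bounded in probability, but $\mathbb P(K_n=1)$ stays away from $0$ and $1$. If $r\ge5$, then $K_n$ is of order $n^{1-4/r}$ and has a Weibull limit law (Theorem 5.1).
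3. If $r\ge5$, sampling near $o(n^{1-4/r})$ dominant poles underestimates the norm by a power of $n$, with probability tending to one (Corollary 5.2).

Section 2 introduces the model. Section 3 analyzes the peak, Section 4 counts the ill-conditioned poles, and Section 5 combines the two.

## 2. The Random System and Its Poles

**Assumption 2.1.** The positive integers $r,m,p$ and the numbers $0<\delta_0\le\delta_1$ are fixed. For each $n$:

1. $J$ is deterministic, with eigenvalues $\mathrm i\omega_1,\dots,\mathrm i\omega_n$ such that $\delta_0\le\omega_{j+1}-\omega_j\le\delta_1$.
2. $R=GG^*$ with $G\in\mathbb C^{n\times r}$, and the entries of $G,B,C$ are independent standard complex Gaussian variables.

A constant factor in front of $R$ can be absorbed by rescaling time, so the damping need not be weak. By unitary invariance we take $J$ diagonal. We write $g_j^*$ and $b_j^*$ for the rows of $G$ and $B$, and $c_j$ for the columns of $C$. Given $G$, each $\xi_\lambda$ has the law of $\xi:=\|c_1\|\|b_1\|$.

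Throughout, $n$ is large. Constants in $\lesssim,\asymp,O(\cdot)$ depend only on $r,m,p,\delta_0,\delta_1$ and on indicated subscripts. The constant $\epsilon_0>0$ may decrease from line to line. The notation $\widetilde O(\cdot)$ hides a fixed power of $\log n$, and "w.h.p." means with probability tending to one.

Almost surely the poles are simple, because the discriminant is a real polynomial in $G$ that does not vanish at $G=0$. Almost surely no coordinate vector is an eigenvector of $A$. Since $\gamma_\lambda=\|G^*v_\lambda\|^2$ and $\mathrm i\Im\lambda=v_\lambda^*Jv_\lambda$, it follows that $\gamma_\lambda>0$ and $\Im\lambda\in\mathcal I:=(\omega_1,\omega_n)$.

Define
$$M(s)=\sum_k\frac{g_kg_k^*}{s-\mathrm i\omega_k},\qquad X(s)=I+M(s).$$
Then $\det(sI-A)=\det(sI-J)\det X(s)$, so $X(\lambda)$ has rank $r-1$ at each pole. For $s=-\gamma+\mathrm i\omega$, let $\omega_j$ be a frequency nearest to $\omega$ and put
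$$\Lambda(s)=\sum_{k\ne j}\frac{\|g_k\|^2}{|s-\mathrm i\omega_k|^2}.$$
Note that $|s-\mathrm i\omega_k|\ge\delta_0|k-j|/2$.

**Lemma 2.2.** *For $s=-\gamma+\mathrm i\omega$ with $\gamma>0$ and all unit vectors $y,z\in\mathbb C^r$,*
$$2\gamma\Lambda(s)\ge1-\max\{\Re\,y^*X(s)y,\ \Re\,z^*X(s)z\}-\gamma|z^*X'(s)y|.\tag{2.1}$$
*If $\lambda$ is a pole, $X(\lambda)y=0$ and $z^*X(\lambda)=0$, then $\zeta_\lambda:=z^*X'(\lambda)y$ satisfies*
$$1/\chi_\lambda=\gamma_\lambda|\zeta_\lambda|\ge1-2\gamma_\lambda\Lambda(\lambda).\tag{2.2}$$

*Proof.* Set $v=(sI-J)^{-1}Gy$ and $w=(sI-J)^{-*}Gz$. Direct computation gives
$$\gamma\|v\|^2=1-\Re\,y^*X(s)y,\qquad \gamma\|w\|^2=1-\Re\,z^*X(s)z,\qquad w^*v=-z^*X'(s)y.$$
The coordinates other than the $j$th contribute at most $\Lambda(s)$ to each of $\|v\|^2$ and $\|w\|^2$. Hence
$$|w^*v|\ge|w_j||v_j|-\Lambda(s)\ge\min\{\|v\|^2,\|w\|^2\}-2\Lambda(s),$$
which is (2.1). At a pole, $v$ and $w$ are right and left eigenvectors with $\|v\|^2=\|w\|^2=1/\gamma_\lambda$. This gives (2.2). ∎

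**Lemma 2.3.** *For $\Gamma\ge1$ and $\omega\in\mathbb R$, at most $O(\Gamma)$ poles satisfy $\gamma_\lambda\le\Gamma$ and $|\Im\lambda-\omega|\le1$. Moreover, any two poles satisfy*
$$\max\{|v_\lambda^*v_\mu|,\ |w_\lambda^*w_\mu|\}\le\frac{2\sqrt{\gamma_\lambda\gamma_\mu}}{|\bar\lambda+\mu|}.\tag{2.3}$$

*Proof.* Move $s$ along the segment from $1+\mathrm i(\omega-1)$ to $1+\mathrm i(\omega+1)$. The Hermitian part of $X(s)$ is positive definite there, so $\arg\det X(s)$ changes by at most $r\pi$. The argument of $\det(sI-J)$ changes by $O(1)$. Every factor $s-\lambda$ of $\det(sI-A)$ has increasing argument, and the increase is $\gtrsim1/\Gamma$ for the poles being counted. This proves the first claim.

The second follows from the Bell–Steinberger identity $(\bar\lambda+\mu)v_\lambda^*v_\mu=-2v_\lambda^*GG^*v_\mu$ and its analogue for $A^*$. ∎

**Lemma 2.4.** *Let*
$$h(\omega)=\sup_{L\ge\delta_0/2}\Big|\sum_{|\omega_k-\omega|>L}\frac1{\omega-\omega_k}\Big|.$$
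*For $1<q<\infty$ we have $\int_{\mathcal I}h^q\lesssim_qn$ and $\sum_jh(\omega_j)^q\lesssim_qn$.*

*Proof.* Let $f$ equal $1/\delta_0$ within distance $\delta_0/2$ of a frequency, and zero elsewhere. If $|x-\omega|\le\delta_0/2$, the sum differs from $\int_{|x-x'|>L}f(x')(x-x')^{-1}dx'$ by $O(1)$, uniformly in $L$. The supremum over $L$ of the modulus of this integral is, up to a constant, the maximal Hilbert transform of $f$. That operator is bounded on $L^q(\mathbb R)$ for $1<q<\infty$ [9, Section 5.1], and $\|f\|_q^q\lesssim_q n$. ∎

## 3. Location and Height of the Peak

Let $M_j(s)$ be $M(s)$ without its $j$th term. The matrix $S_j=M_j(\mathrm i\omega_j)$ is skew-Hermitian. We shall see that the peak near $\omega_j$, when it is high, has height close to
$$T_j=\frac{\|c_j\|\,\|b_j\|}{\|(I+S_j)^{-1}g_j\|^2}.$$

Call the data *bounded* if all of $\|g_k\|,\|b_k\|,\|c_k\|$ are at most $\log n$. This fails with probability smaller than any power of $1/n$. Let $\mathcal G$ be the event that the data are bounded and
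$$\max_\lambda\xi_\lambda\le\log^2n,\qquad \operatorname{tr}R<2rn,\qquad \min_j\|g_j\|^2\ge n^{-1/r}/\log n.$$
Since $\mathbb P(\|g_j\|^2<x)\le x^r$, union bounds and the law of large numbers give $\mathbb P(\mathcal G)\to1$.

Call an index $j$ *weak* if $\|g_j\|^2\le\eta:=n^{-1/(2r)}$. Define the closed convex sets
$$\mathcal D_j=\{s:\ |\Re s|\le(\log n)^{-3},\ \omega_j\text{ is a frequency nearest to }\Im s\}.$$

**Lemma 3.1.** *The following hold on $\mathcal G$.*

(i) *For every $j$, both $T_j$ and $\sup_{\mathrm i\omega\in\mathcal D_j}\|H(\mathrm i\omega)\|$ are $\widetilde O(\|g_j\|^{-2})$.*

(ii) *If $j$ is weak, then $\mathcal D_j$ contains exactly one pole $\lambda_j$. It satisfies $\gamma_{\lambda_j}\le2\|g_j\|^2$ and $\chi_{\lambda_j}=1+\widetilde O(\eta)$. Both $d(\lambda_j)$ and $\widetilde d(\lambda_j)$ equal $T_j+\widetilde O(n^{3/(4r)})$, and*
$$\|H(\mathrm i\omega)\|=\frac{\gamma_{\lambda_j}}{|\mathrm i\omega-\lambda_j|}\,T_j+\widetilde O(n^{3/(4r)})\qquad(\mathrm i\omega\in\mathcal D_j).\tag{3.1}$$

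(iii) *Every other pole satisfies $\widetilde d(\lambda)=\widetilde O(n^{1/(2r)})$.*

*Proof.* Let $A_j,B_j,C_j,G_j$ be obtained by deleting the $j$th state. On $\mathcal D_j$ we have $\sum_{k\ne j}|s-\mathrm i\omega_k|^{-1}=O(\log n)$, and the Hermitian part of $M_j(s)$ is $O(1/\log n)$. Hence $\|(I+M_j(s))^{-1}\|\le2$. By the Woodbury formula, $sI-A_j$ is invertible and
$$\begin{bmatrix}C_j\\G_j^*\end{bmatrix}(sI-A_j)^{-1}\begin{bmatrix}B_j&G_j\end{bmatrix}=\widetilde O(1),\qquad I-G_j^*(sI-A_j)^{-1}G_j=(I+M_j(s))^{-1}.$$
Taking the Schur complement with respect to $sI-A_j$ gives, on $\mathcal D_j$,
$$H(s)=\widetilde O(1)+\frac{c_jb_j^*+\widetilde O(\|g_j\|)}{s-\mathrm i\omega_j+\psi_j(s)},\qquad \psi_j(s)=g_j^*(I+M_j(s))^{-1}g_j.\tag{3.2}$$
The poles in $\mathcal D_j$ are the zeros of the denominator. Furthermore,
$$|\psi_j|\le2\|g_j\|^2,\qquad |\psi_j'|=\widetilde O(\|g_j\|^2),\qquad \Re\psi_j\ge\tfrac12\|(I+M_j)^{-1}g_j\|^2.$$
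The last inequality yields $1/\Re\psi_j=\widetilde O(\|g_j\|^{-2})$, and (i) follows.

If $j$ is weak, the map $s\mapsto\mathrm i\omega_j-\psi_j(s)$ sends $\mathcal D_j$ into itself with Lipschitz constant $\widetilde O(\eta)$. Its unique fixed point is $\lambda_j$, and $\psi_j(\lambda_j)=\psi_j(\mathrm i\omega_j)+\widetilde O(\|g_j\|^4)$. As $\Re\psi_j(\mathrm i\omega_j)=\|(I+S_j)^{-1}g_j\|^2$, we obtain
$$\gamma_{\lambda_j}=(1+\widetilde O(\eta))\,\|(I+S_j)^{-1}g_j\|^2.$$
The denominator in (3.2) equals $(s-\lambda_j)(1+\widetilde O(\eta))$. Therefore
$$H(s)=\widetilde O(1)+\frac{c_jb_j^*+\widetilde O(\eta^{1/2})}{s-\lambda_j}.$$
Since $1/\gamma_{\lambda_j}=\widetilde O(n^{1/r})$, this gives (3.1) and the estimate for $d(\lambda_j)$. The estimate for $\chi_{\lambda_j}$, and hence the one for $\widetilde d(\lambda_j)$, follows from (2.2).

Any other pole either has $\gamma_\lambda>(\log n)^{-3}$ or lies in some $\mathcal D_j$ with $j$ not weak. In the latter case $\gamma_\lambda=\Re\psi_j(\lambda)$. In both cases $1/\gamma_\lambda=\widetilde O(1/\eta)$, which proves (iii). ∎

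Set
$$\alpha_n=\frac{\mathbb E\xi^r}{r!\,n}\sum_j\mathbb E|\det(I+S_j)|^2.$$

**Lemma 3.2.** *We have $\alpha_n\asymp1$. The points $T_j/(\alpha_nn)^{1/r}$ converge in distribution to a Poisson process on $(0,\infty)$ whose mean number of points in $(x,\infty)$ is $x^{-r}$, including joint convergence of the counts in such half-lines. For all $t,\vartheta>0$,*
$$\sum_j\mathbb P\big(T_j>t,\ \|g_j\|^2>\vartheta/t\big)\lesssim\vartheta^{-1}nt^{-r}.\tag{3.3}$$

*Proof.* We have $\|\mathbb ES_j\|\le h(\omega_j)$. By the Marcinkiewicz–Zygmund inequality, $S_j-\mathbb ES_j$ is $O_q(1)$ in $L^q$, and its terms with $|k-j|>L$ contribute $O_q(L^{-1/2})$. Lemma 2.4 then gives $\sum_j\mathbb E\|I+S_j\|^q\lesssim_qn$. Also $|\det(I+S_j)|\ge1$, so $\alpha_n\asymp1$.

For a fixed skew-Hermitian $S$, the substitution $g_j=(I+S)e$ in the Gaussian integral shows that
$$e^{-x\|I+S\|^2}\le\frac{\mathbb P(\|(I+S)^{-1}g_j\|^2<x)}{|\det(I+S)|^2\,x^r/r!}\le1.\tag{3.4}$$
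The event in (3.3) forces $\|c_j\|\|b_j\|\|I+S_j\|^2>\vartheta$. By (3.4), its probability is at most $\vartheta^{-1}t^{-r}\,\mathbb E\xi^{r+1}\,\mathbb E\|I+S_j\|^{2r+2}$. Summing proves (3.3).

For the Poisson limit we compute factorial moments. Fix $\ell$ and $x_1,\dots,x_\ell>0$, and put $t_a=x_a(\alpha_nn)^{1/r}$. For distinct $j_1,\dots,j_\ell$, define $S_{j_a}^\circ$ and $T_{j_a}^\circ$ by omitting all $\ell$ of these terms from $S_{j_a}$.

Suppose the data are bounded and either all $T_{j_a}>t_a$ or all $T_{j_a}^\circ>t_a/2$. Then all $\|g_{j_a}\|^2$ are $\widetilde O(n^{-1/r})$, so $\|S_{j_a}-S^\circ_{j_a}\|=o(1)$ and $T_{j_a}/T^\circ_{j_a}=1+o(1)$. Now condition on everything except $g_{j_1},\dots,g_{j_\ell}$ and apply (3.4). Its exponential factor is $1-o(1)$ when the conditioned data are bounded, and unbounded data contribute negligibly. Uniformly in the indices,
$$\mathbb P(T_{j_a}>t_a\text{ for all }a)=(1+o(1))\prod_a\frac{\mathbb E\xi^r}{r!\,t_a^r}\cdot\mathbb E\prod_a|\det(I+S^\circ_{j_a})|^2.$$

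If the indices are more than $2L$ apart, replace the terms of $S_{j_a}$ with $|k-j_a|>L$ by their means. The resulting $\ell$ matrices are independent, and they lie within $O_{q,\ell}(L^{-1/2})$ in $L^q$ of both $S_{j_a}$ and $S_{j_a}^\circ$. Hölder's inequality gives
$$\Big|\mathbb E\prod_a|\det(I+S^\circ_{j_a})|^2-\prod_a\mathbb E|\det(I+S_{j_a})|^2\Big|\lesssim_\ell L^{-1/2}\prod_a(1+h(\omega_{j_a}))^{2r}.$$
Without the factor $L^{-1/2}$, this bound holds for every tuple. The tuples that are not $2L$-separated form a fraction $O_\ell(L/n)$ of all tuples, so they are negligible by Lemma 2.4 and the Cauchy–Schwarz inequality. Let $n\to\infty$ and then $L\to\infty$. The sum of the joint probabilities over distinct indices tends to $\prod_ax_a^{-r}$, which is the factorial moment of the stated Poisson process. ∎

Write $T=\max_jT_j=T_{j_*}$. By Lemma 3.2, $T/n^{1/r}$ and its reciprocal are bounded in probability, and w.h.p. $T$ exceeds every other $T_j$ by at least $n^{1/r}/\log n$. This margin is larger than all error terms in Lemma 3.1. Hence w.h.p. $j_*$ is weak, $\lambda_{j_*}$ is the unique maximizer of $\widetilde d$, and every global maximizer $\omega$ of $\|H(\mathrm i\omega)\|$ has $\mathrm i\omega\in\mathcal D_{j_*}$. By (3.1), such an $\omega$ satisfies
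$$|\omega-\Im\lambda_{j_*}|=\widetilde O(n^{-1/(8r)}\gamma_{\lambda_{j_*}})=\widetilde O(n^{-9/(8r)}).$$
We have proved the following.

**Theorem 3.3 (One Pole Suffices for the Normalized Metric).** *Under Assumption 2.1, for every $x>0$,*
$$\mathbb P\big(\|H\|_{\mathcal L_\infty}\le x(\alpha_nn)^{1/r}\big)\to\exp(-x^{-r}).$$
*Let $\lambda_*$ maximize $\widetilde d$. W.h.p., every global maximizer of $\|H(\mathrm i\omega)\|$ lies within $n^{-1/r}$ of $\Im\lambda_*$, and each of $T$, $d(\lambda_*)$, $\widetilde d(\lambda_*)$ and $\|H(\mathrm i\Im\lambda_*)\|$ equals $(1+\widetilde O(n^{-1/(4r)}))\|H\|_{\mathcal L_\infty}$.*

## 4. Counting the Ill-Conditioned Poles

Let $\mathcal S=\{-\gamma+\mathrm i\omega:0<\gamma<2rn,\ \omega\in\mathcal I\}$, which contains all poles on $\mathcal G$. Define
$$N(t)=\#\{\lambda\in\mathcal S:\ \chi_\lambda>2,\ d(\lambda)>t\}.$$
Let $N_j(t)$ count those among these poles with $|\Im\lambda-\omega_j|\le2+\delta_1$.

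### 4.1. Density of $X(s)$ and Its Derivative

For $s=-\gamma+\mathrm i\omega\in\mathcal S$, set $a_\gamma=(1+\gamma)^{-1/2}$, $\underline\gamma=\min\{1,\gamma\}$ and
$$Z_s=a_\gamma\big(\gamma(X(s)-\mathbb EX(s)),\ \gamma^2(X'(s)-\mathbb EX'(s))\big)\in\mathbb R^{4r^2}.$$
We write $|\cdot|$ for the Euclidean norm on this space.

**Lemma 4.1.** *The vector $Z_s$ has a density $\rho_s(Z)$ that is continuous in $(s,Z)$ and has the following properties.*

(i) *We have $\rho_s(Z)\lesssim\underline\gamma^{-16r^2}e^{-\epsilon_0|Z|}$. If $\gamma\ge1/\Gamma$, then $\rho_s$ has Lipschitz constant $O_\Gamma(1)$.*

(ii) *Suppose $Z$ corresponds to $(X(s),X'(s))=(X,Y)$, where $Xy=0$, $z^*X=0$ and $\gamma|z^*Yy|<1/2$ for some unit vectors $y,z$. Then $\rho_s(Z)\lesssim e^{-\epsilon_0/\gamma-\epsilon_0|Z|}$.*

(iii) *The assertions above also hold conditionally on any one $g_l$ with $\|g_l\|\le1$.*

(iv) *If $\gamma,\gamma'\in[1/\Gamma,\Gamma]$, $|\omega-\omega'|>L$ and $L$ is large in terms of $\Gamma$, then $(Z_s,Z_{s'})$ has a continuous density $\rho_{s,s'}$, and*
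$$\sup|\rho_{s,s'}-\rho_s\otimes\rho_{s'}|\le\epsilon_\Gamma(L),$$
*where $\epsilon_\Gamma(L)\to0$ as $L\to\infty$, independently of $n$.*

*Proof.* Put $x_k=(\omega-\omega_k)/\gamma$ and $u(x)=1/(-1+\mathrm ix)$. For a pair $\Xi=(\Xi_1,\Xi_2)$ of $r\times r$ matrices, let $\langle\Xi,Z\rangle=\Re\operatorname{tr}(\Xi_1Z_1+\Xi_2Z_2)$. Then
$$\langle\Xi,Z_s\rangle=\sum_k(g_k^*\Theta_kg_k-\operatorname{tr}\Theta_k),$$
where $\Theta_k$ is the Hermitian part of $a_\gamma(u(x_k)\Xi_1-u(x_k)^2\Xi_2)$. Since $\sum_k(1+x_k^2)^{-1}\lesssim1+\gamma$,
$$\sum_k\|\Theta_k\|^2\lesssim|\Xi|^2.\tag{4.1}$$

We can write $\Theta_k=a_\gamma P(x_k)/(1+x_k^2)^2$, where $P$ is a matrix polynomial of degree at most three. By uniqueness of partial fractions, its coefficient vector has norm $\asymp|\Xi|$.

Let $\nu_0=8r^2+3$ and $\nu=\nu_0+\lfloor\gamma/(16r)\rfloor$, so that $4\nu\le n$. Take $4\nu$ consecutive indices containing the one nearest to $\omega$, and split them into $\nu$ quadruples $\{k,k+\nu,k+2\nu,k+3\nu\}$. Within a quadruple, the nodes $x_k$ have modulus $\lesssim1/\underline\gamma$ and mutual distances $\gtrsim1/\underline\gamma$. Their Lagrange polynomials therefore have bounded coefficients. Thus each quadruple contains an index with $\|P(x_k)\|\gtrsim|\Xi|$, and hence with
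$$\|\Theta_k\|\gtrsim a_\gamma\underline\gamma^4|\Xi|.\tag{4.2}$$

A centered circular Gaussian vector $g$ with covariance at least $I/2$ satisfies $|\mathbb Ee^{\mathrm ig^*\Theta g}|\le(1+\|\Theta\|^2/4)^{-1/2}$. Suppose the $g_k$ are independent vectors of this kind, except possibly one that is frozen. By (4.2), the bound $a_\gamma^2(\nu-1)\gtrsim1$ and Bernoulli's inequality, the characteristic function of $Z_s$ has modulus at most
$$(1+\epsilon_0\underline\gamma^8|\Xi|^2)^{-(\nu_0-1)/2}.\tag{4.3}$$
Fourier inversion gives continuity, the Lipschitz bound, and the bound $O(\underline\gamma^{-16r^2})$ on the density.

To obtain decay at a point $Z$, choose $\Xi_0$ with $|\Xi_0|=\epsilon_0$ and $\langle\Xi_0,Z\rangle=\epsilon_0|Z|$, and set
$$W=\langle\Xi_0,Z_s\rangle+\epsilon_0\Lambda(s).$$
Up to a constant, $W$ is a sum of Hermitian forms in the separate $g_k$. The coefficients in $\Lambda(s)$ have bounded sum. Together with (4.1), this shows for small $\epsilon_0$ that $\mathbb Ee^W\lesssim1$, also with one $g_l$ of norm at most one frozen. Under the probability measure proportional to $e^Wd\mathbb P$, the unfrozen $g_k$ are independent Gaussian vectors with covariances at least $I/2$. So (4.3) applies to that measure, and for every ball $\mathcal B$,
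$$\mathbb P(Z_s\in\mathcal B)\lesssim\underline\gamma^{-16r^2}\operatorname{vol}(\mathcal B)\sup_{\{Z_s\in\mathcal B\}}e^{-W}.$$
Shrinking $\mathcal B$ to $Z$ proves (i). In the situation of (ii), inequality (2.1) forces $\Lambda(s)>1/(4\gamma)$ whenever $Z_s$ is close enough to $Z$. The resulting factor $e^{-\epsilon_0/(4\gamma)}$ absorbs the power of $\underline\gamma$. This proves (ii) and (iii).

For (iv), let $\Xi'$ and $\Theta_k'$ correspond to $s'$. By symmetry, suppose $|\Xi|\ge|\Xi'|$. At the indices in (4.2) we have $\|\Theta'_k\|\lesssim_\Gamma|\Xi'|/L$, so $\|\Theta_k+\Theta_k'\|\gtrsim_\Gamma|\Xi|$ for large $L$. The joint characteristic function and the product of the marginal ones are therefore both $O_\Gamma((1+|\Xi|+|\Xi'|)^{-\nu_0})$, which is integrable on $\mathbb R^{8r^2}$.

The terms of $Z_s$ with $|\omega_k-\omega|\ge L/2$ contribute $O_\Gamma(L^{-1/2})$ in $L^2$, and likewise for $Z_{s'}$. The remaining parts of the two vectors are independent. Hence the two functions differ by $O_\Gamma((|\Xi|+|\Xi'|)L^{-1/2})$. Dominated convergence and Fourier inversion give (iv). ∎

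### 4.2. The Expected Count

Let $\Sigma$ be the set of $r\times r$ matrices of rank $r-1$, with Hausdorff measure $\sigma$ of dimension $2r^2-2$. For $X\in\Sigma$, choose unit right and left null vectors $y,z$ measurably. Let $\varphi_s$ be the density of $(X(s),X'(s))$.

**Lemma 4.2.** *For every Borel function $f\ge0$,*
$$\mathbb E\sum_{\lambda\in\mathcal S}f(\lambda,X(\lambda),X'(\lambda))=\int_{\mathcal S}\int_\Sigma\int f(s,X,Y)\,|z^*Yy|^2\,\varphi_s(X,Y)\,dY\,d\sigma(X)\,ds,$$
*where $ds$ is area measure. The formula also holds conditionally on $g_l$, for almost every $g_l$ with $\|g_l\|\le1$. For pairs of poles in the range of Lemma 4.1(iv), it holds with the joint density and the product of the two weights.*

*Proof.* It suffices to take $f$ continuous, with compact support on which $\operatorname{adj}X\ne0$. For $\tau\in\mathbb C$, consider the expected sum of $f$ over the solutions of $\det X(s)=\tau$, counted with multiplicity. There are at most $n$ solutions, so this expectation is continuous in $\tau$ by Hurwitz's theorem and dominated convergence.

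By the area formula in $s$ and the coarea formula in $X$, for almost every $\tau$ the expectation equals
$$\int_{\mathcal S}\int_{\{\det X=\tau\}}\int f\,\frac{|\operatorname{tr}(Y\operatorname{adj}X)|^2}{\|\operatorname{adj}X\|_F^2}\,\varphi_s\,dY\,d\sigma(X)\,ds.$$
This is also continuous in $\tau$, so the two agree at $\tau=0$. There $\operatorname{adj}X$ is a multiple of $yz^*$, which gives the stated weight. The conditional proof is identical. For pairs, use the map $(s,s')\mapsto(\det X(s),\det X(s'))$. ∎

Define
$$q_s(\zeta)=\int_\Sigma\int_{\{Y:\,z^*Yy=\zeta\}}\varphi_s(X,Y)\,dY\,d\sigma(X).$$
The part of $\Sigma$ on which a given cofactor is the largest is a graph with bounded gradient over the other $r^2-1$ entries. Hence every ball of radius $\varepsilon$ has $\sigma$-measure $O(\varepsilon^{2r^2-2})$. Both integrations defining $q_s$ are over sets of real codimension two. Rescaling to $Z_s$ and applying Lemma 4.1(ii), we find
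$$q_s(\zeta)\lesssim(a_\gamma\gamma)^2(a_\gamma\gamma^2)^2e^{-\epsilon_0/\gamma}\le\gamma^4e^{-\epsilon_0/\gamma}\qquad\text{if }\gamma|\zeta|<\tfrac12.\tag{4.4}$$

Let $F(x)=\mathbb P(\xi>x)$. By (2.2), $d(\lambda)=\xi_\lambda/(\gamma_\lambda^2|\zeta_\lambda|)$, and $\chi_\lambda>2$ means $\gamma_\lambda|\zeta_\lambda|<1/2$. Lemma 4.2 and a rescaling of $\zeta$ give
$$\mathbb EN(t)=t^{-4}\int_{\mathcal S}\gamma^{-8}\int_{|\zeta|<t\gamma/2}|\zeta|^2F(|\zeta|)\,q_s\Big(\frac{\zeta}{t\gamma^2}\Big)\,d\zeta\,ds.\tag{4.5}$$
Here $\int_{\mathbb C}|\zeta|^2F(|\zeta|)\,d\zeta=\frac\pi2\mathbb E\xi^4$, and $\gamma^{-4}e^{-\epsilon_0/\gamma}$ is integrable on $(0,\infty)$. Using also Lemma 4.1(iii), we obtain for all $t>0$, and for $\|g_j\|\le1$ in the conditional bounds,
$$\mathbb EN(t)\lesssim nt^{-4},\qquad \mathbb E[N(t)\mid g_j]\lesssim nt^{-4},\qquad \mathbb E[N_j(t)\mid g_j]\lesssim t^{-4}.\tag{4.6}$$

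By Lemma 4.1(i), the functions $q_s$ are equicontinuous at $0$ for $\gamma\in[1/\Gamma,\Gamma]$. Therefore (4.4) and (4.5) show that, uniformly in $n$ as $t\to\infty$,
$$\mathbb EN(t)=(\beta_n+o(1))\,nt^{-4},\qquad \beta_n=\frac{\pi\,\mathbb E\xi^4}{2n}\int_{\mathcal S}\gamma^{-8}q_s(0)\,ds.\tag{4.7}$$

**Lemma 4.3.** *We have $\beta_n\asymp1$.*

*Proof.* The upper bound follows from (4.4). For the lower bound, put $\Phi(x)=(u(x),-u(x)^2)\in\mathbb C^2\cong\mathbb R^4$, so that
$$(M(s),\gamma M'(s))=\gamma^{-1}\sum_kg_kg_k^*\otimes\Phi(x_k).$$
We show that this pair has density $\gtrsim1$ on a fixed ball about $(-I,0)$, for $s$ in a set of area $\gtrsim n$ on which $\gamma\asymp1$. Since $\Sigma$ is a cone, this gives $q_s(0)\gtrsim1$ on that set.

*Step 1.* For every real $\theta$, the point $(-1+\mathrm i\theta,0)$ is interior to the convex cone generated by $\Phi(\mathbb R)$. Otherwise there is $(a_1,a_2)\ne0$ such that
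$$\Re(a_1u-a_2u^2)\ge0\ \text{ on }\mathbb R,\qquad \Re\big(a_1(-1+\mathrm i\theta)\big)\le0.$$
Letting $x\to\pm\infty$ shows that $a_1$ is real. The nonnegative function is not identically zero, and its integral is $-\pi a_1$. Thus $a_1<0$, which contradicts the second inequality.

*Step 2.* By Lemma 2.4, there is a constant $h_0$ with $h\le h_0$ on at least half of $\mathcal I$. By compactness, finitely many distinct nodes $x^{(1)},\dots,x^{(\ell)}$ generate a cone whose interior contains $(-1+\mathrm i\theta,0)$ for all $|\theta|\le h_0$. Each of these points can be written as $\sum_a\tau_a\Phi(x^{(a)})$ with all $\tau_a>0$, and the vectors $\Phi(x^{(a)})$ span $\mathbb R^4$.

Consider the map
$$(e_{ab})\in(\mathbb C^r)^{\ell r}\ \longmapsto\ \sum_{a=1}^{\ell}\sum_{b=1}^re_{ab}e_{ab}^*\otimes\Phi(x_{ab}).$$
Take $x_{ab}=x^{(a)}$, and let $e_{ab}$ be $\sqrt{\tau_a}$ times the $b$th coordinate vector. The value of the map is then $((-1+\mathrm i\theta)I,0)$. The map is a submersion there, because each $\sum_be_{ab}e_{ab}^*$ can be varied in every Hermitian direction.

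By the implicit function theorem and compactness in $\theta$, there are $\varepsilon>0$ and a bounded set $\mathcal B$ with the following property. Whenever $|\theta|\le h_0$ and $|x_{ab}-x^{(a)}|\le\varepsilon$, the image of Lebesgue measure on $\mathcal B$ dominates $\varepsilon$ times Lebesgue measure on the ball of radius $3\varepsilon$ about $((-1+\mathrm i\theta)I,0)$.

*Step 3.* Let $\gamma\in[\gamma_0,2\gamma_0]$, where $\gamma_0$ is a large constant. Let $h(\omega)\le h_0$, with $\omega$ at a sufficiently large constant distance from the ends of $\mathcal I$. The $x_k$ have gaps at most $\delta_1/\gamma_0$. We can therefore select $\ell r$ distinct indices whose $x_k$ serve as the $x_{ab}$. The corresponding vectors $g_k/\sqrt\gamma$ have joint density $\gtrsim1$ on $\mathcal B$.

Choose a constant $L$ so large that all selected frequencies lie within $L$ of $\omega$, and put
$$\theta=\sum_{|\omega_k-\omega|>L}(\omega-\omega_k)^{-1},\qquad |\theta|\le h_0.$$
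The terms with $|\omega_k-\omega|>L$ have mean $(-\mathrm i\theta I,0)+O(\gamma_0/L)$ and standard deviation $O(L^{-1/2})$. For large $L$, their sum is within $\varepsilon$ of $(-\mathrm i\theta I,0)$ with probability at least $1/2$. The remaining $O(L)$ unselected terms have a sum of norm at most $\varepsilon$ with probability $\gtrsim1$. The three groups of terms are independent, so the total has density $\gtrsim1$ on the ball of radius $\varepsilon$ about $(-I,0)$. ∎

### 4.3. Concentration of the Count

Let $N^\Gamma(t)$ count those poles in $N(t)$ for which $1/\Gamma<\gamma_\lambda<\Gamma$ and $|Z_\lambda|<\Gamma$. The derivation of (4.4) and (4.5), with the exponential decay in $|Z|$, gives
$$\mathbb E[N(t)-N^\Gamma(t)]\le\epsilon(\Gamma)\,nt^{-4},\qquad\text{where }\epsilon(\Gamma)\to0\text{ as }\Gamma\to\infty.\tag{4.8}$$

We first condition on $G$. For each eligible pole, the indicator of $d(\lambda)>t$ is an even function of the standard Gaussian vector $(Cv_\lambda,B^*w_\lambda)$. Call its conditional mean $P_\lambda$. After adjusting the phases of the eigenvectors, the vectors belonging to $\lambda$ and $\mu$ are correlated coordinatewise, with correlations $|v_\lambda^*v_\mu|$ and $|w_\lambda^*w_\mu|$.

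An even function has no Hermite component of degree one. By Mehler's formula and (2.3), the covariance of the two indicators is therefore at most
$$\frac{4\gamma_\lambda\gamma_\mu}{|\bar\lambda+\mu|^2}\sqrt{P_\lambda P_\mu}.$$
By Lemma 2.3, the prefactor has sum $O_\Gamma(1)$ over the eligible $\mu$. Writing $\overline N=\sum_\lambda P_\lambda$, we conclude that $\operatorname{Var}(N^\Gamma(t)\mid G)\lesssim_\Gamma\overline N$.

Next we expand $\overline N^2$. By Lemma 2.3, the pairs with $|\Im\lambda-\Im\mu|\le L$ contribute $O_\Gamma(L)\overline N$. For the other pairs we use Lemmas 4.2 and 4.1(iv). The integral of $|\zeta|^2F(t\gamma^2|\zeta|)$ over the truncated domain of $(s,X,Y)$, where $\zeta=z^*Yy$, is $O_\Gamma(nt^{-4})$. These pairs thus contribute at most $(\mathbb E\overline N)^2+O_\Gamma(\epsilon_\Gamma(L))(nt^{-4})^2$ in expectation. Altogether,
$$\operatorname{Var}N^\Gamma(t)\lesssim_\Gamma L\,nt^{-4}+\epsilon_\Gamma(L)\,(nt^{-4})^2.\tag{4.9}$$

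**Theorem 4.4 (Number of Ill-Conditioned Poles with a Large Metric).** *Let Assumption 2.1 hold.*

(i) *If $t_n\to\infty$ and $nt_n^{-4}\to\infty$, then $N(t_n)/(\beta_nnt_n^{-4})\to1$ in probability.*

(ii) *Uniformly in $x\ge1$, we have $\liminf_n\mathbb P(N(xn^{1/4})\ge1)\gtrsim x^{-4}$.*

*Proof.* For (i), apply Chebyshev's inequality to (4.9) and Markov's inequality to (4.8), and use (4.7) and Lemma 4.3. Let $n$, then $L$, then $\Gamma$ tend to infinity.

For (ii), fix $\Gamma$ and $L$ large. With $t=xn^{1/4}$ we have $\mathbb EN^\Gamma(t)\asymp x^{-4}$ and $\mathbb E[N^\Gamma(t)^2]\lesssim x^{-4}$. The Cauchy–Schwarz inequality gives the claim. ∎

## 5. The Number of Dominant Poles Needed

We first show that ill-conditioned poles with a large metric stay away from the high peaks. Put $t_0=n^{1/r}/\log n$. By (4.6), the probability that some $j$ has both $\|g_j\|^2\le n^{-1/r+1/r^2}$ and $N_j(t_0)\ge1$ is
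$$\lesssim n\cdot n^{-1+1/r}\cdot t_0^{-4}=n^{-3/r}\log^4n\to0.$$
If $\omega$ is within distance $1$ of $\Im\lambda$ for a pole $\lambda$, then a frequency nearest to $\omega$ is within $2+\delta_1$ of $\Im\lambda$. Lemma 3.1(i) and Theorem 3.3 now show that w.h.p.
$$\|H(\mathrm i\omega)\|\le n^{-1/(2r^2)}\|H\|_{\mathcal L_\infty}\quad\text{whenever }|\omega-\Im\lambda|\le1\text{ and }\lambda\text{ is counted by }N(t_0).\tag{5.1}$$

Next, consider the poles that precede $\lambda_*$ in the dominance order. By Lemma 3.1(ii) and the gap between the two largest $T_j$, w.h.p. none of them belongs to a weak index. By Lemma 3.1(iii), they all have $\chi_\lambda>2$. In fact their condition numbers $d(\lambda)/\widetilde d(\lambda)$ are at least a positive power of $n$. They are thus counted by $N(t_0)$, and by (5.1) none of them is within distance $1$ of a global maximizer.

It follows that w.h.p. $K_n$ is the position of $\lambda_*$ in the dominance order. In particular, for every fixed $\varepsilon\in(0,1)$, w.h.p.
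$$1+N((1+\varepsilon)T)\le K_n\le1+N((1-\varepsilon)T).\tag{5.2}$$

**Theorem 5.1 (Transition at Damping Rank Four).** *Let Assumption 2.1 hold, and let $n\to\infty$.*

(i) *If $r\le3$, then $\mathbb P(K_n=1)\to1$.*

(ii) *If $r=4$, then $K_n$ is bounded in probability, and*
$$0<\liminf_n\mathbb P(K_n=1)\le\limsup_n\mathbb P(K_n=1)<1.$$

(iii) *If $r\ge5$, then $K_n\|H\|_{\mathcal L_\infty}^4/(\beta_nn)\to1$ in probability. Consequently, for every $x>0$,*
$$\mathbb P\big(K_n>x\,\beta_n\alpha_n^{-4/r}\,n^{1-4/r}\big)\to\exp(-x^{r/4}),$$
*where $\alpha_n\asymp\beta_n\asymp1$.*

*Proof.* (i) By (4.6), $\mathbb EN(t_0)\lesssim n^{1-4/r}\log^4n\to0$. Since $T/2>t_0$ w.h.p., the claim follows from (5.2).

(ii) Boundedness in probability follows from (4.6), (5.2) and the boundedness in probability of $n^{1/4}/T$. For the second claim, let $t=xn^{1/4}$ with $x\ge1$ fixed, and let
$$\mathcal E=\{T>t/2,\ N(t/2)\ge1\}.$$
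Distinguish whether $\|g_{j_*}\|^2$ exceeds $2\vartheta/t$. By (3.3) and the conditional bound in (4.6), for large $n$,
$$\mathbb P(\mathcal E)\lesssim\vartheta^{-1}nt^{-4}+n(\vartheta/t)^4\cdot nt^{-4}=\vartheta^{-1}x^{-4}+\vartheta^4x^{-8}.$$
The choice $\vartheta=x^{4/5}$ gives $\mathbb P(\mathcal E)\lesssim x^{-24/5}$.

By Lemma 3.2 and Theorem 4.4(ii), each of the events $\{T>t\}$ and $\{N(t)\ge1\}$ has probability $\gtrsim x^{-4}$ for large $n$. Fix $x$ so large that both probabilities stay bounded away from zero after $\mathcal E$ is removed. On $\{T>t\}\setminus\mathcal E$ we have $N(T/2)=0$. On $\{N(t)\ge1\}\setminus\mathcal E$ we have $N(3T/2)\ge1$. By (5.2) with $\varepsilon=1/2$, up to events of vanishing probability, $K_n=1$ in the first case and $K_n>1$ in the second.

(iii) Apply Theorem 4.4(i) with $t_n=xn^{1/r}$. Since $N$ is monotone, the convergence is uniform in probability for $x$ in compact subsets of $(0,\infty)$. We may therefore evaluate it at $(1\pm\varepsilon)T$. By (5.2), $K_nT^4/(\beta_nn)\to1$ in probability. By Theorem 3.3, $T/\|H\|_{\mathcal L_\infty}\to1$ in probability, and $\alpha_nnT^{-r}$ converges in distribution to a standard exponential variable. Both assertions follow. ∎

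**Corollary 5.2.** *Let Assumption 2.1 hold with $r\ge5$, and let $\kappa_n=o(n^{1-4/r})$. W.h.p., every $\omega$ within distance $1$ of the imaginary part of one of the $\kappa_n$ most dominant poles satisfies*
$$\|H(\mathrm i\omega)\|\le n^{-1/(2r^2)}\|H\|_{\mathcal L_\infty}.$$
*Moreover, if $H_1$ is the modal truncation that retains only the most dominant pole, then $\|H-H_1\|_{\mathcal L_\infty}/\|H\|_{\mathcal L_\infty}$ is of exact order $n^{1/4-1/r}$ in probability.*

*Proof.* W.h.p. $\kappa_n<K_n$, so the first $\kappa_n$ poles are counted by $N(t_0)$ and (5.1) applies.

The norm of $H_1$ equals $\max_\lambda d(\lambda)$. By (4.6), this maximum is at most of order $n^{1/4}$ in probability. By Theorem 4.4(i), w.h.p. it exceeds $\varepsilon_nn^{1/4}$ for every sequence $\varepsilon_n$ tending to zero slowly enough. Since $\|H\|_{\mathcal L_\infty}$ is of order $n^{1/r}=o(n^{1/4})$, the triangle inequality completes the proof. ∎

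## 6. Concluding Remarks

For the systems in Assumption 2.1, the global peak is produced by one well-conditioned, weakly damped pole. The usual metric estimates the height of this peak correctly. Once the damping has rank five or more, however, it ranks about $n^{1-4/r}$ ill-conditioned poles higher. No fixed number of dominant poles then suffices as the order grows.

Theorem 3.3 suggests ranking by $\widetilde d$ when the aim is to initialize an $\mathcal L_\infty$-norm computation. For a DH system with state matrix $(J-R)Q$, input matrix $B$ and output matrix $CQ$, passing to energy coordinates gives
$$\widetilde d(\lambda)=\frac{\|CQv\|\,\|w^*B\|}{(v^*Qv)^{1/2}\,(w^*Q^{-1}w)^{1/2}\,|\Re\lambda|}$$
for any right and left eigenvectors $v,w$. The subspace framework of [12] could use this metric in its sorting step. We have not analyzed or tested the resulting algorithm.

Our statements are asymptotic, and our ensemble is not claimed to be the one sampled in [12]. They therefore do not conflict with the success rate observed there at order 500. The proofs do not cover real data, a rank growing with $n$, or spectra with arbitrarily small gaps, such as that of a Gaussian $J$. Whether rank four remains critical for real data and for Gaussian $J$ is left open.
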